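# Sleeping Reinforcement Learning with Reactive Availability: A Fourth-Root Law under Independent Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

In Sleeping Reinforcement Learning (RL) with per-episode disclosure, the agent is told before each episode which actions it may use. Drago et al. (2025) bound the regret by $\widetilde{\mathcal O}(H\sqrt{SAT})$ for $S$ states, $A$ actions, horizon $H$ and a large number $T$ of steps. We show that this rate cannot be extended to availabilities that depend on earlier episodes. A deterministic rule that is known to the agent, and sees only what the agent sees, can force regret

$$\Omega\big(\min\{T,\ \Phi H\sqrt{SAT}\}\big),\qquad \Phi=(S\min\{S,H\})^{1/4}.$$

Up to a logarithmic factor, this is the exact worst-case Bayesian regret over all such rules and all priors with independent transition rows. Posterior sampling attains it when $H\le S$, and an optimistic algorithm attains it otherwise. For logarithmic horizons and large $T$, the exponent of $S$ is therefore $3/4$. If the availabilities may also depend on the true transitions, the minimax regret is $\widetilde\Theta(\min\{T,HS\sqrt{AT}\})$. The lower bounds assume that $S$ exceeds a universal constant, $A\ge2$, $H\ge4\lceil\log_AS\rceil$ and $T\ge H^2SA$.

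## 1. Introduction

Sleeping RL (Drago et al., 2025) models decision problems in which actions are sometimes unavailable. Its mildest version is *per-episode disclosure*, where all action sets of an episode are announced in advance. Nothing about availability then has to be predicted, and the transitions never change. Accordingly, Drago et al. obtain the regret of standard RL, and they present the setting as covering both stochastic and adversarial availability.

**Motivation.** Availability often depends on the past. A machine used today is serviced tomorrow, and a safety filter is updated from logged trajectories. Such a mechanism may be fully documented, and it has no private knowledge of the dynamics. One might expect it to be harmless, since the agent could compute every announcement itself. However, it can keep posing the decisions that the data leave unresolved. We determine how much this costs.

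**Original Contributions.**

- In Section 2, we distinguish *oblivious*, *reactive* and *informed* availability, and state the parameter range of our lower bounds (Assumption 2.1).
- In Section 3, we prove the main result. A known reactive rule can multiply the regret by $\Phi$, subject to the trivial cap $T$ (Theorem 3.1). Hence no algorithm has the guarantee of Drago et al. under such rules (Corollary 3.2). For priors with independent rows and $H\le S$, posterior sampling matches the lower bound up to a logarithm (Theorem 3.3).
- In Section 4, we show that the factor is $\sqrt S$, up to logarithms, against an adversary who knows the transitions (Theorems 4.1 and 4.2). The upper bound also settles the reactive case for $H\ge S$, with no assumption on the prior.

Appendix A reviews earlier work and credits the techniques we borrow. Appendices B–D contain the complete proofs.

## 2. The Setting

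**Notation.** We write $[n]=\{1,\dots,n\}$ and $\iota=\ln(2SAT)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

**Sleeping MDPs.** There are $S$ states, $A$ actions, an initial state $\bar s$, and $K$ episodes of length $H$, with $T=KH$. A *row* is a triple $i=(h,s,a)$. It has a known reward $R_i\in[0,1]$ and an unknown next-state distribution $P_i$. Before episode $k$, the agent observes a *pattern* $\mathcal A_k=(\mathcal A_{k,h}(s))_{h,s}$ of nonempty action sets. It then plays a policy $\pi_k$ supported on these sets.

In the proofs, each row has a *tape* $Y_{i,1},Y_{i,2},\dots$ of independent draws from $P_i$, and its $t$-th visit returns $Y_{i,t}$.

**Action Availability Models.**

- *Oblivious:* the patterns are fixed before the interaction.
- *Reactive:* a possibly randomized rule computes $\mathcal A_k$ from the earlier patterns and trajectories. The rule does not depend on $P$, and the agent knows it.
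- *Informed:* an adversary chooses $\mathcal A_k$ using the past, private randomness and $P$.

**Regret.** Let $V^*_{k,1}$ be the optimal value under $\mathcal A_k$. We use the per-episode regret of Drago et al. (2025, Definition 3.1):

$$R_{PE}(\mathfrak A,T)=\sum_{k=1}^K\big(V^*_{k,1}(\bar s)-V_1^{\pi_k}(\bar s)\big).$$

A *product prior* is a distribution of $P$ under which the rows $P_i$ are independent. Their marginals are arbitrary. The *Bayesian regret* is $\mathbb E[R_{PE}]$ with $P$ drawn from the prior.

The following assumption is needed only for the lower bounds.

**Assumption 2.1.** $S\ge S_0$ for a sufficiently large universal constant $S_0$, $A\ge2$, $H\ge4\lceil\log_AS\rceil$, and $T\ge H^2SA$.

## 3. Per-episode Disclosure: Reactive Case

**Lower Bound.** Recall that $\Phi=(S\min\{S,H\})^{1/4}$.

**Theorem 3.1** (Lower Bound – Reactive). *Under Assumption 2.1, there are rewards, a deterministic reactive rule and a product prior such that every algorithm $\mathfrak A$, even knowing all three, has Bayesian regret*

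$$\mathbb E[R_{PE}(\mathfrak A,T)]\gtrsim\min\{T,\ \Phi H\sqrt{SAT}\}.$$

*In particular, every algorithm has this expected regret on some fixed $P$.*

*Proof Sketch.* Each of order $HSA$ rows hides a codeword of length $d$ in an $\varepsilon$-perturbation of the uniform distribution. Availability at the next stage turns playing the row into a bet on one codeword.

The prior gives the $r$-th codeword weight proportional to $1/r$. As a result, for a constant fraction of the first $\Theta(d/\varepsilon^2)$ samples, the *second* most likely codeword has posterior probability $\Omega(1/d)$. The rule offers $d$ rows, each with a bet on its runner-up. With constant probability some bet is right, but the one the agent picks is wrong with probability at least $1/2$.

Each bet needs $2d$ states at one stage, so we can afford $d\asymp\min\{S,\sqrt{SH}\}=\Phi^2$. See Appendix B. ∎

**Corollary 3.2.** *No algorithm satisfies the bound in Theorem 3.2 of Drago et al. (2025) for all reactive rules and all MDPs.*

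*Proof.* That bound is $34H\bar L\sqrt{SAT}+2500H^4S^2A\bar L^2$ with probability $1-\delta$, where $\bar L=\ln(5HSAT/\delta)$. Take $A=2$, $H=S$, $T=S^{12}$ and $\delta=1/T$. The bound would give expected regret $\mathcal O(S^{7.5}\ln S)$, whereas Theorem 3.1 gives $\Omega(S^8)$. ∎

Their theorem should thus be read as a statement about oblivious patterns. The concentration step it inherits from UCBVI needs the optimal value function to be independent of the samples.

**Algorithm.** We use posterior sampling restricted to the available actions, which we call `AR-PSRL`. In episode $k$ it does the following:

1. Observe $\mathcal A_k$ and draw $P'$ from the posterior.
2. Compute a deterministic optimal policy for $P'$ and $\mathcal A_k$ by backward induction.
3. Play this policy and update the posterior.

**Theorem 3.3** (Upper Bound – Reactive). *Let $H\le S$. For every reactive rule and every product prior, `AR-PSRL` run with that prior has Bayesian regret*

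$$\mathbb E[R_{PE}(\texttt{AR-PSRL},T)]\lesssim\iota\,(SH)^{1/4}H\sqrt{SAT}.$$

*Proof Sketch.* For a row with $n$ samples, imagine about $n/b$ further samples. The error that remains after seeing them concentrates along any direction chosen beforehand, and costs a factor $\sqrt b$.

The other part of the error is the movement of the posterior mean. On average, its squared norm is $\mathcal O(1/(bn))$. We show that the rule cannot align the movements of different rows, so this part costs a factor $\sqrt H+\sqrt{SH/b}$. Taking $b\approx\sqrt{SH}$ balances the two costs. See Appendix C. ∎

## 4. Per-episode Disclosure: Informed Case

**Lower Bound.** An informed adversary can place a single bet that is good for one secret row. It therefore needs no room for $d$ separate bets.

**Theorem 4.1** (Lower Bound – Informed). *Let Assumption 2.1 hold, and let $d$ be an integer with $8\ln(8HSA)\le d\le S/5$. There is an informed adversary, restricted to a known family of $2^d$ patterns, such that every algorithm satisfies, for some $P$,*

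$$\mathbb E[R_{PE}(\mathfrak A,T)]\gtrsim\min\{T,\ H\sqrt{SATd}\}.$$

*Proof Sketch.* The bet is correlated with the secret row's parameter but independent of all past samples. Old data therefore do not help to find the row. See Appendix B. ∎

With $L=2^d$ patterns in this range, a factor $\sqrt{\log L}$ is thus unavoidable for large $T$. If $S\ge48\ln(8HSA)$, the choice $d=\lfloor S/5\rfloor$ gives $\min\{T,HS\sqrt{AT}\}$. For smaller $S$, Theorem 3.1 already gives this rate up to a logarithm.

**Algorithm.** Let $n_i$ and $\widehat P_i$ be the current count and empirical distribution of row $i$, and let $\iota'=\ln(2S^2AT^2)$. Call a model $\widetilde P$ *plausible* if

$$n_i\Big(\sqrt{\widetilde P_i(s)}-\sqrt{\widehat P_i(s)}\Big)^2\le\iota'\quad\text{for all }i,s.$$

The algorithm `AR-OPT` maximizes the value jointly over plausible models and policies allowed by $\mathcal A_k$, and plays the maximizing policy.

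**Theorem 4.2** (Upper Bound – Informed). *For every $P$ and every informed adversary,*

$$\mathbb E[R_{PE}(\texttt{AR-OPT},T)]\lesssim\iota\,HS\sqrt{AT}.$$

The proof, in Appendix D, is a standard optimism argument. Reactive rules are a special case, and $\Phi=\sqrt S$ when $H\ge S$. So Theorem 4.2 matches Theorem 3.1 in that range, up to a logarithm.

## 5. Discussion and Conclusions

Table 1 collects the rates.

| Availability | Criterion | Rate | Source |
|---|---|---|---|
| Oblivious | Minimax, large $T$ | $H\sqrt{SAT}$ | Drago et al. (2025) |
| Reactive, $H\le S$ | Bayesian, worst product prior | $(SH)^{1/4}H\sqrt{SAT}$ | Theorems 3.1, 3.3 |
| Reactive, $H\ge S$ | Minimax, or Bayesian as above | $\sqrt S\,H\sqrt{SAT}$ | Theorems 3.1, 4.2 |
| Informed | Minimax | $\sqrt S\,H\sqrt{SAT}$ | Theorems 3.1, 4.1, 4.2 |

*Table 1. Optimal regret under Assumption 2.1, up to logarithmic factors and capped at $T$.*

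**Scope.** All results compare each episode with the best policy for the pattern actually disclosed. They do not concern policy regret. Indeed, the rule in Theorem 3.1 fixes which rows are played in each round, and the agent controls only their order. The construction in Theorem 4.1 offers the same rows throughout.

**Future Works.** For reactive rules with $H<S$, we do not determine the minimax regret, or the Bayesian regret under correlated priors. The extra factor lies between $(SH)^{1/4}$ and $\sqrt S$, up to logarithms.

## References

- Chen, Z. and Zhang, Z. Tighter regret bounds for contextual action-set reinforcement learning. arXiv:2605.15692, 2026.
- Domingues, O. D., Ménard, P., Kaufmann, E., and Valko, M. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT, 2021.
- Drago, S., Mussi, M., and Metelli, A. M. Sleeping reinforcement learning. ICML, 2025.
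- Elder, S. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.
- Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- Goo, T. and Hong, K. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.
- Jaksch, T., Ortner, R., and Auer, P. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.
- Jin, C., Krishnamurthy, A., Simchowitz, M., and Yu, T. Reward-free exploration for reinforcement learning. ICML, 2020.
- Jin, T. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- Maurer, A. and Pontil, M. Empirical Bernstein bounds and sample variance penalization. COLT, 2009.
- Osband, I., Russo, D., and Van Roy, B. (More) efficient reinforcement learning via posterior sampling. NeurIPS, 2013.
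- Osband, I. and Van Roy, B. Why is posterior sampling better than optimism for reinforcement learning? ICML, 2017.
- Wu, J., Braverman, V., and Yang, L. F. Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. NeurIPS, 2021.
- Zhang, Z., Ji, X., and Du, S. S. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT, 2021.

## A. Related Works

**Episode-dependent Tasks.** The lower bound of Drago et al. (2025) for per-episode disclosure is that of standard RL. Chen and Zhang (2026) give the upper bound $\widetilde{\mathcal O}(H\sqrt{SAT\log L})$ for an adversary with $L$ patterns.

The closest precedent for Section 4 is Wu et al. (2021). For adversarial $d$-dimensional reward preferences and stage-independent transitions, they obtain the rate $\sqrt{\min\{d,S\}H^2SAK}$ for large $K$. The observation that an adversary can cost a factor $\sqrt S$ is theirs. Section 4 is its counterpart for action sets and stage-dependent transitions, with a direct proof. They do not address known rules.

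T. Jin (2026) finds a fourth-root cost of adaptive action sets in linear bandits, in a model where the sets may depend on the unknown parameter. In our problem that power costs a square root, and the fourth root arises without it.

**Shared Priors.** Elder (2016) introduced adaptive data analysis without information asymmetry, and used error-correcting codes to make a posterior uncertain in one direction. We borrow this idea. For regret, the uncertainty must persist while samples keep arriving, which is the role of our $1/r$ weights.

With fixed action sets, Goo and Hong (2026) prove that posterior sampling has leading regret $\widetilde{\mathcal O}(H\sqrt{SAT})$ for every prior. By Theorem 3.1, no algorithm keeps this rate under reactive availability.

**Techniques.** Our instances combine the tree and waiting action of Domingues et al. (2021) with paired next states as in C. Jin et al. (2020). Appendix C starts from the decompositions of Osband et al. (2013) and Osband and Van Roy (2017). It also uses Maurey's sampling argument, the usual potential of online linear optimization, and a variance recursion like that of Zhang et al. (2021). Appendix D combines optimism (Jaksch et al., 2010) with a Hellinger chain inequality of the kind used by Foster et al. (2021).

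## B. Omitted Proofs of the Lower Bounds

### B.1. Construction of the Instances

Let $Q=\lfloor(S-2)/2\rfloor$, $h_0=\lceil\log_AS\rceil$ and $W=\lfloor H/4\rfloor$. Fix $\varepsilon\in(0,1/2]$ and positive integers $d,\beta$ with $2d\beta\le Q$. The actions are $0,\dots,A-1$. We use the following states and leave any others unreachable:

- *lobby* states $x\in\{0,\dots,Q-1\}$, with $\bar s=0$;
- *test* states $(z,j,\sigma)\in\{0,\dots,\beta-1\}\times[d]\times\{\pm1\}$;
- absorbing states $s^+$ and $s^-$.

**Transitions and Rewards.** For $h\le h_0$, action $a$ moves $x$ to $(Ax+a)\bmod Q$. Every lobby state is thus reachable at stage $h_0+1$.

For $h_0<h\le h_0+W$, action $0$ stays at $x$, and each row $i=(h,x,a)$ with $a\ne0$ is an *arm*. Its *slot* is $(h,z)$, where $z=x\bmod\beta$. The arm has a parameter $\theta_i\in\{\pm1\}^d$, and moves to $(z,j,\sigma)$ with probability

$$p_{\theta_i}(j,\sigma)=\frac{1+\varepsilon\sigma\theta_{i,j}}{2d}.$$

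We write $p_0$ for the uniform distribution on the pairs $(j,\sigma)$. After stage $h_0+W$, lobby states are absorbing.

In a test state, action $1$ leads to $s^+$ and all other actions lead to $s^-$. The reward is $1$ in $s^+$ at stages $h\ge h_0+W+2$, and $0$ otherwise. The number of paying stages is $H'=H-h_0-W-1\ge H/4$.

**Patterns.** A pattern is specified by a nonempty set $O$ of *offered* arms and a *test* $v\in\{\pm1\}^d$ for each slot.

- If slot $(h,z)$ has test $v$, the action set of $(z,j,\sigma)$ at stage $h+1$ is $\{1\}$ when $\sigma=v_j$, and $\{0\}$ otherwise.
- A lobby action is available if it is an offered arm, or if an offered arm remains reachable after it.
- Every action set left empty or unspecified is set to $\{0\}$.

Every allowed policy pulls exactly one offered arm, and any offered arm can be chosen. An arm $i$ facing test $v$ has value $H'(1+\varepsilon\rho_i)/2$, where $\rho_i=\langle\theta_i,v\rangle/d$. If $i_k$ is the arm pulled in episode $k$, then

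$$\mathbb E[R_{PE}]\ge\frac{H\varepsilon}{8}\sum_{k=1}^K\mathbb E[\Delta_k],\qquad\Delta_k=\max_{i\in O}\rho_i-\rho_{i_k}\ge0,\tag{1}$$

where $O$ and $\rho$ are those of episode $k$.

### B.2. A Prior with a Persistent Runner-up

**Lemma B.1.** *Let $d$ exceed a universal constant, and let $n\ge1$ satisfy $n\varepsilon^2\le d/128$. There is a distribution $\nu$ on $\{\pm1\}^d$ with two properties.*

1. *Distinct points $u,u'$ of its support satisfy $\langle u,u'\rangle\le d/2$.*
2. *Draw $\theta\sim\nu$ and then $t$ samples from $p_\theta$. Let $q_t$ be the probability that the second largest posterior mass is at least $1/(14d)$. Then $\frac1n\sum_{t=0}^{n-1}q_t\ge1/4$.*

*Proof.* Set $M=\lceil e^{d/32}\rceil$, $\Lambda=e^{d/64}$ and $D=\sum_{r=1}^M1/r$. For large $d$, we have $D\le d/16$ and $24\Lambda\le M$.

Draw a codebook $u_1,\dots,u_M$ independently and uniformly from $\{\pm1\}^d$. Independently draw $J$ with $\Pr(J=r)=1/(rD)$, and put $\theta=u_J$. Fix $t<n$, and let $Y$ consist of $t$ samples from $p_\theta$. Define

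$$\bar p(Y)=\mathbb E_u\,p_u(Y),\qquad\lambda(u)=p_u(Y)/\bar p(Y),$$

where $\mathbb E_u$ averages over the whole cube. Given the codebook and $Y$, index $r$ has posterior mass $\lambda(u_r)/(rDZ)$, where $Z=\sum_r\lambda(u_r)/(rD)$.

*The true codeword.* Averaged over the codebook, $\theta$ is uniform and $Y\sim\bar p$. By Cauchy–Schwarz,

$$\mathbb E\sqrt{\lambda(\theta)}\le\Big(\mathbb E\frac{p_\theta(Y)}{p_0(Y)}\cdot\mathbb E\frac{p_0(Y)}{\bar p(Y)}\Big)^{1/2}=(1+\varepsilon^2)^{t/2}\le e^{d/256}.$$

Hence $\Pr(\lambda(\theta)>\Lambda)\le e^{-d/256}$. By Bayes' rule,

$$m(Y):=\mathbb E_u\big[\lambda(u)\mathbf 1\{\lambda(u)\le\Lambda\}\big]=\Pr(\lambda(\theta)\le\Lambda\mid Y),$$

so $\Pr(m(Y)<1/2)\le2e^{-d/256}$. Also, $\Pr(J\ge\Lambda)\to1/2$ as $d\to\infty$. For large $d$, the event

$$E=\{J\ge\Lambda,\ \lambda(\theta)\le\Lambda,\ m(Y)\ge1/2\}$$

therefore has probability at least $0.4$.

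*The other codewords.* Condition on any $(J,\theta,Y)$ in $E$. The codewords $u_r$ with $r\ne J$ are still independent and uniform. Let $X$ count those with $24\lambda(u_r)\ge r$. Then

$$\mathbb EX\ge\mathbb E_u\min\{\lfloor24\lambda(u)\rfloor,M\}-1\ge24m(Y)-2\ge10.$$

Since $\operatorname{Var}X\le\mathbb EX$, Chebyshev's inequality gives $\Pr(X\le1)\le10/81<1/8$.

The term $r=J$ of $Z$ is at most $1$, and the other terms have total mean at most $1$. Thus $\Pr(Z>9)\le1/8$. With conditional probability at least $3/4$, two indices therefore have posterior mass at least $1/(216D)\ge1/(14d)$. The unconditional probability is at least $0.3$, for every $t<n$.

*Fixing the codebook.* By Hoeffding's inequality, some pair $r\ne r'$ has $\langle u_r,u_{r'}\rangle>d/2$ with probability at most $M^2e^{-d/8}\le0.05$. Averaging over $t$ shows that some codebook has no such pair and satisfies property 2. Let $\nu$ be the law of $u_J$ for this codebook. ∎

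### B.3. Proof of Theorem 3.1

**Parameters.** Take

$$d=\Big\lfloor\tfrac12\min\{Q,\sqrt{WQ}\}\Big\rfloor\asymp\Phi^2,\qquad\beta=\lfloor Q/(2d)\rfloor.$$

For large $S_0$, this $d$ is large enough for Lemma B.1. There are $W\beta\ge WQ/(4d)\ge d$ slots, each with at least $\lfloor Q/\beta\rfloor(A-1)$ arms.

List that many arms per slot, cycling through the slots. Cut the list into consecutive *batches* of $d$ arms and discard the remainder. The arms of a batch have distinct slots, so they can face different tests. If there are $B$ batches, then $N=Bd$ satisfies

$$WQ(A-1)/4\le N\le HSA\le K.$$

Put $n=\lfloor K/N\rfloor$ and $\varepsilon=\min\{1/2,\sqrt{d/(128n)}\}$. Draw all $\theta_i$ independently from the distribution $\nu$ of Lemma B.1. All other rows are deterministic, so this is a product prior.

**The Rule.** The batches are served in turn, each for $n$ *rounds* of $d$ episodes. At the start of a round, each arm of the batch receives as its test the codeword with the second largest posterior mass given that arm's samples. Ties are broken in a fixed order.

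In each episode, the rule offers the arms of the batch that have not yet been pulled in the current round. Unused slots get a fixed test, and leftover episodes get a fixed pattern. The rule is deterministic and uses only past trajectories.

**Analysis.** At the start of round $t+1$, each arm of the batch has revealed exactly the first $t$ entries of its tape. Call an arm *uncertain* if its test has posterior mass at least $1/(14d)$. Whatever the algorithm does, the number $G$ of uncertain arms is $\mathrm{Binomial}(d,q_t)$.

Consider an episode $k$ of this round, and condition on the history and on $i_k$. The parameters are independent under the posterior. The offered arms still have the posteriors they had at the start of the round.

A runner-up has posterior mass at most $1/2$. So, by property 1, $\rho_{i_k}\le1/2$ with probability at least $1/2$. Suppose that $g\le d$ other offered arms are uncertain. Independently of $\rho_{i_k}$, one of them has $\rho_i=1$ with probability at least $1-e^{-g/(14d)}\ge g/(15d)$. The conditional mean of $\Delta_k$ is therefore at least $g/(60d)$.

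The episodes in which an uncertain arm is pulled have $g=G-1,G-2,\dots,0$. Hence the round contributes at least

$$\frac{\mathbb E[G(G-1)]}{120d}=\frac{(d-1)q_t^2}{120}$$

to $\sum_k\mathbb E[\Delta_k]$. By Lemma B.1 and Jensen's inequality, $\sum_{t<n}q_t^2\ge n/16$. Since $Bdn\ge K/2$, inequality (1) yields $\mathbb E[R_{PE}]\gtrsim\varepsilon T$. Finally,

$$\varepsilon T\gtrsim T\min\{1,\sqrt{dHSA/K}\}\asymp\min\{T,\Phi H\sqrt{SAT}\}.\qquad∎$$

### B.4. Proof of Theorem 4.1

Take $\beta=1$. Offer all $N=WQ(A-1)$ arms in every episode, and give all slots the same test. There are $2^d$ such patterns. For large $S_0$, we have $N\ge Q\ge\max\{2d,256\}$. Set

$$\varepsilon=\tfrac1{100}\min\{1,\sqrt{Nd/K}\},$$

and draw the $\theta_i$ independently and uniformly. Let $\mu_i$ be the posterior mean of $\theta_i$ computed from arm $i$'s samples alone. This posterior has independent coordinates.

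**The Adversary.** There are $d$ phases of $m=\lfloor K/d\rfloor\ge40$ episodes, and the last pattern is kept afterwards. At the start of a phase, the adversary picks a secret arm $I$ uniformly among the *unused* arms, meaning those not picked before. There are at least $N/2$ of them. Independently for each $j$, it sets

$$v_j=\theta_{I,j}\ \text{ with probability }\ \min\Big\{1,\frac1{1+\mu_{I,j}\theta_{I,j}}\Big\},$$

and $v_j=-\theta_{I,j}$ otherwise. The test $v$ is used for the whole phase.

Let $\mathcal F$ contain the history before the phase and the identities of the earlier secret arms. Earlier tests depend only on used arms. Given $\mathcal F$, each unused parameter is therefore independent of all other parameters, and has the posterior given by its own samples.

A direct calculation now shows that, given $(\mathcal F,I,(\theta_i)_{i\ne I})$, the vector $v$ is uniform and $\Pr(v_j\ne\theta_{I,j})=|\mu_{I,j}|/2$.

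**The secret arm is good.** A sample $(j,\sigma)$ of an unused arm $i$ changes only $\mu_{i,j}$, to $(\mu_{i,j}+\varepsilon\sigma)/(1+\varepsilon\sigma\mu_{i,j})$. This is a martingale increment of size at most $2\varepsilon$. So the expectation of $\sum_{i\text{ unused}}\|\mu_i\|_2^2$ grows by at most $4\varepsilon^2$ per episode. It follows that $\mathbb E\|\mu_I\|_2^2\le8\varepsilon^2K/N\le8d/10^4$ at the start of the phase, and

$$\mathbb E[1-\rho_I]=\mathbb E\|\mu_I\|_1/d\le0.03.$$

By Markov's inequality, $\Pr(\rho_I<3/4)\le0.12$.

**The other arms are bad.** By Hoeffding's inequality,

$$\Pr\Big(\max_{i\ne I}\rho_i>1/2\Big)\le Ne^{-d/8}\le1/8.$$

**The secret arm is rarely pulled.** Let $\ell=\lceil16m/N\rceil$, so that $\ell\le m/2$ and $\ell\varepsilon^2\le17/10^4$. Let $E$ be the event that $I$ is pulled more than $\ell$ times in the phase.

Consider a second experiment in which this phase's test is uniform and independent of everything else. There, $I$ is independent of the pulls given $\mathcal F$, so $\Pr(E)\le2m/(N\ell)\le1/8$.

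In both experiments, $\mathcal F$, $I$, $v$ and the future samples of the other arms have the same joint law. Given these, the next $\ell$ samples of $I$ follow a mixture of the laws $p_\theta^{\otimes\ell}$. Since $\mathrm{KL}(p_\theta,p_0)\le\varepsilon^2$, Pinsker's inequality puts every such mixture within total variation $\sqrt{\ell\varepsilon^2/2}$ of $p_0^{\otimes\ell}$.

These variables and the agent's randomness determine $E$. In the real experiment, therefore, $\Pr(E)\le1/8+\sqrt{2\ell\varepsilon^2}\le1/8+0.06$.

**Conclusion.** The three failure probabilities sum to less than $1/2$. If none of the failures occurs, at least $m/2$ episodes of the phase have $\Delta_k\ge1/4$. By (1),

$$\mathbb E[R_{PE}]\gtrsim\varepsilon T\asymp\min\{T,H\sqrt{SATd}\}.$$

Some fixed choice of the parameters attains at least this average. ∎

## C. Proof of Theorem 3.3

### C.1. Notation and Regret Decomposition

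Let $\bar P_{i,t}=\mathbb E[P_i\mid Y_{i,1},\dots,Y_{i,t}]$. Let $\mathcal H_k$ be the history before episode $k$, including $\mathcal A_k$. Suppressing $k$, write $n_i$ for the current count of row $i$, and $\bar P_i=\bar P_{i,n_i}$.

The rule and the agent access $P$ only through observed transitions, so the likelihood factorizes over rows. Given $\mathcal H_k$, the rows are therefore independent, each with the posterior determined by its own $n_i$ samples.

Let $V'_h$ be the optimal value functions of the sampled model $P'$ under $\mathcal A_k$. Let $I=I_{k,h}$ be the row visited at stage $h$. Let $\mathcal G=\mathcal G_{k,h}$ be generated by $\mathcal H_k$ and the rows of $P'$ at stages after $h$.

Call $F=(F_{k,h})$ *admissible* if each $F_{k,h}\in[0,H]^S$ is $\mathcal G_{k,h}$-measurable. Define

$$\mathcal D(F)=\sum_{k,h}\mathbb E\langle P'_I-\bar P_I,F_{k,h}\rangle,\qquad\mathcal V(F)=\sum_{k,h}\mathbb E\operatorname{Var}_{P'_I}(F_{k,h}).$$

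The family $V'=(V'_{h+1})_{k,h}$ is admissible.

Given $\mathcal H_k$, the models $P$ and $P'$ have the same law, so $\mathbb EV^*_{k,1}(\bar s)=\mathbb EV'_1(\bar s)$. Along the trajectory, $V'_h(s_h)=R_I+\langle P'_I,V'_{h+1}\rangle$. Given $\mathcal H_k$, $P'$ and the trajectory up to $I$, the next state has law $\bar P_I$, because the earlier steps involve other rows. Telescoping gives

$$\mathbb E[R_{PE}]=\mathcal D(V').\tag{2}$$

Each row is visited at most once at each value of its count, so

$$\sum_{k,h}\frac1{n_I+1}\lesssim HSA\iota.\tag{3}$$

Fix an integer $b\ge1$ and put $\delta=1/(2SAT)$. Define $\ell(t)=0$ for $t<2b$, and $\ell(t)=2^m$ for $2^mb\le t<2^{m+1}b$ with $m\ge1$.

For the analysis only, in each episode draw $\ell(n_i)$ *ghost samples* from each $P'_i$. Let $P^+_i$ be the posterior mean computed from the real and ghost samples together. We split

$$P'_i-\bar P_i=\zeta_i+\xi_i,\qquad\zeta_i=P'_i-P^+_i,\qquad\xi_i=P^+_i-\bar P_i.$$

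### C.2. Technical Lemmas

**Lemma C.1** (Error after the ghost samples). *For admissible $F$,*

$$\sum_{k,h}\mathbb E\langle\zeta_I,F_{k,h}\rangle\lesssim\iota\sqrt{bHSA\,\mathcal V(F)}+\iota^2bH^2SA.$$

*Proof.* We use Theorems 4 and 10 of Maurer and Pontil (2009). Take $\ell\ge2$ i.i.d. variables in $[0,H]$ with mean $\mu$, variance $\sigma^2$, sample mean $\hat\mu$ and unbiased sample variance $\hat\sigma^2$. With probability at least $1-3\delta$,

$$|\mu-\hat\mu|\le\omega:=\hat\sigma\sqrt{\frac{2\ln(2/\delta)}\ell}+\frac{7H\ln(2/\delta)}{3(\ell-1)}\quad\text{and}\quad\hat\sigma\le\sigma+H\sqrt{\frac{2\ln(1/\delta)}{\ell-1}}.$$

Fix $k,h$ and a stage-$h$ row with $n_i\ge2b$. Apply this result, given $\mathcal G$ and $P'_i$, to the values of $F_{k,h}$ at the row's ghost samples. Let $E_i$ be the failure event, and let $\mathcal G_i^+$ be generated by $\mathcal G$ and those samples.

We have $P_i^+=\mathbb E[P'_i\mid\mathcal G^+_i]$, and $\hat\mu$ and $\omega$ are $\mathcal G_i^+$-measurable. Hence

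$$|\langle P_i^+,F_{k,h}\rangle-\hat\mu|\le\omega+H\Pr(E_i\mid\mathcal G_i^+).$$

Using the triangle inequality and $1/\ell(n_i)\le4b/(n_i+1)$, we get

$$|\langle\zeta_i,F_{k,h}\rangle|\lesssim\sqrt{\frac{b\iota\operatorname{Var}_{P'_i}(F_{k,h})}{n_i+1}}+\frac{Hb\iota}{n_i+1}+H\big(\mathbf 1_{E_i}+\Pr(E_i\mid\mathcal G_i^+)\big).$$

For $n_i<2b$, the middle term alone suffices. The last term, summed over all rows and episodes, has expectation at most $6HSAT\delta=3H$. Now set $i=I$ and apply Cauchy–Schwarz with (3). ∎

Define

$$\tau_{i,t}=\mathbb E\big[\|\bar P_{i,t+\ell(t)}-\bar P_{i,t}\|_2^2\ \big|\ Y_{i,1},\dots,Y_{i,t}\big].$$

For a stage-$h$ row, $\mathbb E[\|\xi_i\|_2^2\mid\mathcal G]=\tau_{i,n_i}$.

**Lemma C.2** (Total movement). $\ \sum_{k,h}\mathbb E\,\tau_{I,n_I}\lesssim HSA\iota/b$.

*Proof.* The sum is at most $\sum_i\sum_{t<K}\mathbb E\tau_{i,t}$. Fix $i$ and let $e_t=\mathbb E\|P_i-\bar P_{i,t}\|_2^2$. The posterior mean has no larger squared risk than the empirical distribution, so $e_t\le1/t$.

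Orthogonality of martingale increments gives $\mathbb E\tau_{i,t}=e_t-e_{t+\ell(t)}$. On the block $2^mb\le t<2^{m+1}b$, these differences telescope to at most $2^m$ terms, each at most $1/(2^mb)$. Each block thus contributes at most $1/b$, and there are $\mathcal O(\iota)$ blocks. ∎

The next lemma controls the selection among rows. It allows $I$ to depend arbitrarily on the vectors $\xi_i$.

**Lemma C.3** (Movements cannot be aligned). *For each $k,h$, the vector $g=\mathbb E[\xi_I\mid\mathcal G]$ satisfies*

$$\mathbb E\|g\|_1\lesssim\sqrt{S\big(\mathbb E\tau_{I,n_I}+1/K\big)}+\sqrt\iota\ \mathbb E\big[(n_I+1)^{-1/2}\big]+\delta.$$

*Proof.* All rows in this proof belong to stage $h$.

*Step 1: copies at fixed counts.* For each row $i$, count $t<K$ and index $l\in[K]$, use fresh randomness to draw $\xi^l_{i,t}$ from the conditional law of $\bar P_{i,t+\ell(t)}-\bar P_{i,t}$ given $Y_{i,1},\dots,Y_{i,t}$. Because the prior is a product, the arrays $(\xi^l_{i,t})_{t,l}$ of different rows are independent.

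Fix $t\ge2b$ and $U\in[-1,1]^S$, and let $X=\langle P_i,U\rangle-\frac1t\sum_{r\le t}U(Y_{i,r})$. Hoeffding's lemma gives $\mathbb Ee^{\lambda X}\le e^{\lambda^2/(2t)}$ for all real $\lambda$. The variable $\langle\xi^l_{i,t},U\rangle$ is distributed as the difference between the conditional expectations of $X$ given $t+\ell(t)$ and $t$ samples. By Cauchy–Schwarz and Jensen's inequality,

$$\mathbb E\exp\big(\lambda\sqrt t\,\langle\xi^l_{i,t},U\rangle\big)\le e^{2\lambda^2}.\tag{4}$$

*Step 2: a bound for all weighted sums.* Fix a number $\eta>0$. A *list* is a sequence $(i_j,t_j,l_j,w_j)_{j\le m}$ with distinct rows, $2b\le t_j<K$, $l_j\in[K]$ and $w_j\in\{1/K,2/K,\dots,1\}$. For a list, define

$$x_j=w_j\xi^{l_j}_{i_j,t_j},\qquad U_j=\operatorname{clip}\Big(\eta\sum_{r<j}x_r\Big),\qquad Z_j=\sqrt{t_j}\,\langle\xi^{l_j}_{i_j,t_j},U_j\rangle,$$

where $\operatorname{clip}$ truncates each coordinate to $[-1,1]$.

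The vector $U_j$ depends only on earlier rows of the list. Iterating (4) gives $\Pr(\sum_{j\le m}Z_j>m\gamma)\le e^{-m\gamma^2/8}$. There are at most $(SAK^3)^m$ lists of length $m$. Choose $\gamma^2=8\ln(2SAK^3/\delta)\lesssim\iota$. With probability at least $1-\delta$, every list of every length $m$ then satisfies $\sum_{j\le m}Z_j\le m\gamma$.

On this event, consider a list ordered so that $a_j=w_j/\sqrt{t_j}$ is nonincreasing. Its prefixes are lists too, so summation by parts gives $\sum_ja_jZ_j\le\gamma\sum_ja_j$.

The function $\phi(y)=\max_{|u|\le1}(uy-u^2/(2\eta))$ satisfies $\phi(0)=0$ and $\phi(y)\ge|y|-1/(2\eta)$. Its derivative $\operatorname{clip}(\eta y)$ is $\eta$-Lipschitz. Adding the $x_j$ one at a time in each coordinate, we obtain

$$\begin{aligned}\Big\|\sum_jx_j\Big\|_1&\le\frac S{2\eta}+\frac\eta2\sum_j\|x_j\|_2^2+\sum_j\langle x_j,U_j\rangle\\&\le\frac S{2\eta}+\frac\eta2\sum_j\|x_j\|_2^2+\gamma\sum_j\frac{w_j}{\sqrt{t_j}}.\end{aligned}\tag{5}$$

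The first and last expressions do not depend on the order. So, on this event, the bound holds for all lists.

*Step 3: representing $g$ by a random list.* Given $\mathcal G$, the families $\xi^l=(\xi^l_{i,n_i})_i$ for $l\in[K]$ are independent copies of $\xi=(\xi_i)_i$. Draw $I^l$ from the conditional law of $I$ given $\mathcal G$ and $\xi=\xi^l$, independently for each $l$. The pairs $(\xi^l,I^l)$ are then conditionally independent copies of $(\xi,I)$.

Let $w_i$ be the fraction of indices $l$ with $I^l=i$. When $w_i>0$, let $l_i$ be the first such index. Put

$$x=\sum_{i:\,w_i>0}w_i\,\xi^{l_i}_{i,n_i},\qquad q_i=\Pr(I=i\mid\mathcal G).$$

Given $\mathcal G$ and $I^1,\dots,I^K$, the vector $\xi^{l_i}_{i,n_i}$ has the law of $\xi_i$ given $\mathcal G$ and $I=i$. Also, $\mathbb E[w_i\mid\mathcal G]=q_i$ and $\mathbb E[w_i^2\mid\mathcal G]\le q_i^2+q_i/K$. It follows that $\mathbb E[x\mid\mathcal G]=g$. Using $\|\xi_i\|_2^2\le2$, it also follows that

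$$\begin{aligned}\mathbb E\Big[\sum_iw_i^2\|\xi^{l_i}_{i,n_i}\|_2^2\ \Big|\ \mathcal G\Big]&\le\sum_i\Big(q_i^2+\frac{q_i}K\Big)\,\mathbb E\big[\|\xi_i\|_2^2\mid\mathcal G,I=i\big]\\&\le\sum_iq_i\tau_{i,n_i}+\frac2K.\end{aligned}$$

Rows with $n_i<2b$ contribute zero to $x$, and the remaining terms form a list. Apply (5) on the event of Step 2, and $\|x\|_1\le2$ outside it. This gives

$$\mathbb E\|g\|_1\le\mathbb E\|x\|_1\le\frac S{2\eta}+\frac\eta2\Big(\mathbb E\tau_{I,n_I}+\frac2K\Big)+\gamma\,\mathbb E\sqrt{\frac2{n_I+1}}+2\delta.$$

Optimizing the deterministic parameter $\eta$ proves the lemma. ∎

### C.3. Completing the Proof

For admissible $F$, we have $\mathbb E\langle\xi_I,F_{k,h}\rangle=\mathbb E\langle g,F_{k,h}\rangle\le H\,\mathbb E\|g\|_1$. Sum Lemma C.3 over the $T$ pairs $(k,h)$, using Cauchy–Schwarz, Lemma C.2 and (3). Adding Lemma C.1 gives

$$\mathcal D(F)\lesssim\alpha\sqrt{\mathcal V(F)}+H\alpha^2+\Xi,\tag{6}$$

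where

$$\alpha=\iota\sqrt{bHSA},\qquad\Xi=\iota H\sqrt{SAT}\big(\sqrt H+\sqrt{SH/b}\big).$$

It remains to bound $\mathcal V=\mathcal V(V')$. The Bellman equation gives

$$\operatorname{Var}_{P'_I}(V'_{h+1})\le\langle P'_I,(V'_{h+1})^2\rangle-V'_h(s_h)^2+2H.$$

Since $\mathbb E\langle\bar P_I,(V'_{h+1})^2\rangle=\mathbb E[V'_{h+1}(s_{h+1})^2]$, telescoping yields

$$\mathcal V\le2HT+H\,\mathcal D\big((V')^2/H\big).$$

The family $(V')^2/H$ is admissible. Its total variance is at most $4\mathcal V$, because $y\mapsto y^2/H$ is $2$-Lipschitz on $[0,H]$. Applying (6) and solving the resulting quadratic inequality, we get $\mathcal V\lesssim HT+H^2\alpha^2+H\Xi$.

By (2), (6) and $\alpha\sqrt{H\Xi}\le H\alpha^2+\Xi$,

$$\mathbb E[R_{PE}]\lesssim\alpha\sqrt{HT}+H\alpha^2+\Xi.$$

If $H\alpha^2\le T$, the second term is at most the first. Otherwise, the regret is at most $T\le\alpha\sqrt{HT}$. In both cases,

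$$\mathbb E[R_{PE}]\lesssim\iota H\sqrt{SAT}\Big(\sqrt b+\sqrt H+\sqrt{SH/b}\Big).$$

Take $b=\lceil\sqrt{SH}\rceil$, and note that $\sqrt H\le(SH)^{1/4}$ because $H\le S$. ∎

## D. Proof of Theorem 4.2

The Bernoulli divergence satisfies $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$. By Chernoff's bound, the true $P$ violates the plausibility constraint for a given row, next state and count with probability at most $2e^{-\iota'}$. So $P$ is plausible in all episodes with probability at least $1-1/T$. Episodes in which it is not plausible contribute at most $1$ to the expected regret.

Condition on the start of an episode $k$ in which $P$ is plausible, and let $\widetilde P$ be the chosen model. By optimism, the episode's regret is at most $H\cdot\mathrm{TV}$. Here $\mathrm{TV}$ is the total variation distance between the trajectory laws of $\pi_k$ under $P$ and $\widetilde P$. Both models are plausible, so

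$$D_i:=\sum_s\Big(\sqrt{P_i(s)}-\sqrt{\widetilde P_i(s)}\Big)^2\le\frac{8S\iota'}{n_i+1}.$$

Run $\pi_k$ under $P$, with visited rows $I_h$. Put

$$z_h=\sqrt{\widetilde P_{I_h}(s_{h+1})/P_{I_h}(s_{h+1})}-1,\qquad x_k=\mathbb E\sum_hD_{I_h}.$$

Given the trajectory up to $I_h$, the variable $z_h$ has mean $-D_{I_h}/2$ and second moment at most $D_{I_h}$. Therefore $\mathbb E|\sum_hz_h|\le\sqrt{x_k}+x_k/2$. Moreover,

$$\Big(1-\prod_h(1+z_h)^2\Big)_+\le2\Big|\sum_hz_h\Big|+4\sum_hz_h^2.$$

Indeed, if some $z_h<-1/2$, the right side exceeds $1$. Otherwise, use $1-y\le-\ln y$ and $\ln(1+z)\ge z-z^2$.

The left side has expectation $\mathrm{TV}$. Thus $\mathrm{TV}\le\min\{1,2\sqrt{x_k}+5x_k\}\le7\sqrt{x_k}$. Set $x_k=0$ when $P$ is not plausible. By Cauchy–Schwarz and the counting bound (3),

$$\mathbb E[R_{PE}]\le1+7H\sqrt{K\sum_k\mathbb Ex_k}\lesssim H\sqrt{K\cdot S\iota'\cdot HSA\iota}\lesssim\iota\,HS\sqrt{AT}.\qquad∎$$
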